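# Optimal rates for regional quantile regression with $m$ levels per subject via randomly dilated grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varying-coefficient regional quantile regression estimates coefficient surfaces over an index variable and an interval of quantile levels. To save computation, the KNN fused Lasso of Park, Lee and Hong evaluates each subject's check loss at one random level. We ask what accuracy $m$ levels per subject can deliver when the levels, the penalty and the tuning are all chosen as well as possible. For $n$ subjects and coefficients of Hölder smoothness $s\ge1$, the optimal pixelwise squared error is
$$n^{-2s/(2s+1)}+m^{-1}n^{-s/(s+1)},$$
up to constants if $s>1$ and up to $\log^2n$ if $s=1$. The lower bound holds for every balanced design of levels, every penalty, convex or not, and every tuning rule. The upper bound is attained by a linear program, using equally spaced levels whose common step is random. If the step is fixed, every penalty is worse by a power of $m$. For Lipschitz coefficients, about $n^{1/6}$ levels are necessary and sufficient for the minimax rate, whereas a fixed step needs $n^{1/3}$.

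**Keywords:** Aliasing, Lower bounds, Penalized check loss, Regional quantile regression, Varying coefficients

## 1 Introduction

The effect of a risk factor on an outcome such as body mass index can change with age and with a person's position in the outcome distribution. Varying-coefficient (VC) models [1] describe the first kind of change, and regional quantile regression [2] describes the second. Together they give the model
$$y_i=x_i^\top\beta^o(t_i,\tau)+\epsilon_i(\tau),\qquad P\{\epsilon_i(\tau)\le0\mid t_i,x_i\}=\tau,\qquad\tau\in\Delta,\tag{1}$$
where $t_i\in[0,1]$ is the index and $\Delta=[\tau_-,\tau_+]\subset(0,1)$.

Park et al. [3] fit (1) with a K-nearest-neighbor (KNN) fused Lasso [4,5]. To keep the optimization small, they draw one uniform level for each subject and use the response only in the check loss at that level. Shen et al. [6] use the same device for neural networks. Park et al. also try 19 levels per subject and report similar pictures at a higher cost. This raises a question: how accurate can a penalized check-loss fit be with $m$ levels per subject?

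A natural guess treats the $nm$ pairs $(t_i,\tau)$ as independent design points in two dimensions. For smoothness $s$ this suggests the squared error $(nm)^{-s/(s+1)}$, which reaches the one-dimensional minimax rate $n^{-2s/(2s+1)}$ [7] at $m\asymp n^{1/(2s+1)}$. Interpolating between $m$ common levels suggests the same threshold. We show that the correct threshold is polynomially smaller.

Several lines of work are related. Belloni et al. [8] analyze series estimators that use all levels. Volgushev et al. [9] determine how many common levels a particular two-step procedure needs, and Brault et al. [10] give generalization bounds for kernel estimators with common quasi-Monte Carlo levels. Cai and Yuan [11] find a sparse-to-dense transition for functional data. There, additional measurements bring new information, whereas here the data do not change with $m$. Lower bounds over families of penalties are known in classification [12] and high-dimensional linear models [13,14]. We know of none for the present problem. Our lower bound borrows from Chatterjee [15] the idea of studying a constrained fit through the concentration of a localized optimal value. Our upper bound borrows from numerical integration [16–18] the idea of randomizing a lattice to avoid aliasing.

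The main findings are as follows.

1. No balanced design, penalty or tuning rule has error of smaller order than $m^{-1}n^{-s/(s+1)}$.
2. A randomly dilated grid of levels, with a sieve that omits certain frequencies, attains this order until the minimax rate is reached.
3. Without the dilation, no penalty improves on $(nm)^{-s/(s+1)}$.
4. For a given number of loss terms, it is better to discard most subjects and give several levels to the rest than to give one level to everyone.

Section 2 presents the setting, the theorems and the estimator. Section 3 discusses limitations. The appendices contain the proofs.

## 2 Varying-Coefficient Quantile Model with $m$ Levels per Subject

Let $(t_i,x_i,y_i)$, $i\le n$, be i.i.d. from (1), with $x_i\in\mathbb R^p$ and $p$ fixed. A *design* assigns to subject $i$ a set $\mathcal T_i\subset\Delta$ of at most $m$ levels, where $m$ may grow with $n$. The design may be random and may depend on the covariates, but given the covariates it is independent of the responses. A pair $(i,\tau)$ with $\tau\in\mathcal T_i$ is a *node*, located at $(t_i,\tau)\in\mathcal R=[0,1]\times\Delta$. For $\beta:\mathcal R\to\mathbb R^p$, put
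$$\hat Q(\beta)=\sum_{i=1}^n\sum_{\tau\in\mathcal T_i}\rho_\tau\{y_i-x_i^\top\beta(t_i,\tau)\},\qquad\rho_\tau(e)=e(\tau-1\{e<0\}).$$

A *penalty* is any map $\beta\mapsto\mathrm{pen}(\beta)\in(-\infty,\infty]$. It may depend on the covariates and the design, but not on the responses. We assume only that the events considered below are measurable. The *path* of the penalty consists of all $\hat\beta$ with finite penalty such that
$$\hat Q(\hat\beta)\le\hat Q(\beta)\quad\text{whenever}\quad\mathrm{pen}(\beta)\le\mathrm{pen}(\hat\beta).$$
It contains every minimizer of $\hat Q+\lambda\,\mathrm{pen}$ for every $\lambda>0$. A lower bound for the whole path therefore covers BIC, cross-validation and oracle tuning. Since the value $\infty$ is allowed, it also covers sieves, neural networks and non-crossing constraints.

We pay particular attention to the systematic designs
$$\mathcal T_i=\Big\{\tau_-+|\Delta|\,\frac{V_i+k}{\gamma}:k=0,1,\dots\Big\}\cap[\tau_-,\tau_+),\tag{2}$$
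with $V_i$ i.i.d. uniform on $[0,1)$. The *fixed-step* design has $\gamma=m$. The *random-step* design uses one draw of $\gamma$, uniform on $[m/2,m]$, for all subjects. When $m=1$ we set $\gamma=1$ in both, which gives the design of [3].

### 2.1 Notations

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $s,p,\Delta$ and the constant $L$ below. All statements concern sufficiently large $n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm under the uniform probability measure. The Hölder norm $\|\cdot\|_{C^s}$ controls derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the highest ones. Thus $s=1$ means Lipschitz. Put
$$\ell_n=\begin{cases}\log n,&s=1,\\1,&s>1,\end{cases}\qquad k_n=\big\lceil n^{1/(2s+1)}/\ell_n\big\rceil,\qquad m^*=n^{s/\{(s+1)(2s+1)\}}.$$

The *grid of order $k$* divides each side of $\mathcal R$ into $k$ equal parts. Summing over its cells $D$, define
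$$\|e\|_{[k]}^2=k^{-2}\sum_D\sup_D|e|^2.$$
The cells of the grid of order $k_n$ are called *pixels*. For $e=\hat\beta-\beta^o$ we use the errors
$$\mathrm{PSE}=\|e\|_{[k_n]}^2,\qquad\mathrm{MSE}=\frac1{nm}\sum_{i}\sum_{\tau\in\mathcal T_i}|e(t_i,\tau)|^2,\qquad\mathrm{MSE}_{\max}=\frac1n\sum_i\max_{\tau\in\mathcal T_i}|e(t_i,\tau)|^2.$$
For $m=1$ the last two coincide with the criterion of [3].

The pixelwise squared error PSE dominates $\|e\|^2$. Conversely, suppose that $\hat\beta$ has bounded $C^s$ norm, or is a polynomial of bounded degree on each pixel. Taylor approximation and equivalence of norms on polynomials then give $\mathrm{PSE}\lesssim\|e\|^2+k_n^{-2s}$.

### 2.2 Theoretical properties

Fix $s\ge1$ and a constant $L$ that is sufficiently large in terms of $s$, $p$ and $\Delta$.

**Assumption 1.** The index $t_i$ is uniform on $[0,1]$, $x_{i1}=1$, $|x_i|\le L$, and $E(x_ix_i^\top\mid t_i)\succeq L^{-1}I$.

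**Assumption 2.** Each coordinate of $\beta^o$ has $C^s$ norm at most $L$. For $\tau\in\Delta$, the conditional density of $\epsilon_i(\tau)$ is at most $L$ everywhere and at least $1/L$ on $[-1/L,1/L]$.

**Assumption 3 (balance).** With probability at least $1/2$, every pixel contains between $L^{-1}nm/k_n^2$ and $Lnm/k_n^2$ nodes.

**Assumption 4 (separation).** Any two levels of the same subject differ by at least $1/(Lm)$.

Let $\mathcal M_s$ be the class of models satisfying Assumptions 1 and 2. It imposes no moment condition on the response. By Bernstein's inequality, Assumption 3 holds for (2). It also holds whenever subjects receive i.i.d. vectors of $m$ distinct levels with uniform marginals, independently of the covariates, whatever the dependence within a vector. Assumption 4 holds for (2) and is vacuous for $m=1$.

**Theorem 1.** *Let $m\le m^*$. For every design satisfying Assumption 3 and every penalty, there is a model in $\mathcal M_s$ under which*
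$$P\big\{\mathrm{PSE}\ge c\,m^{-1}n^{-s/(s+1)}\ \text{ for every }\hat\beta\text{ on the path}\big\}\ge c.$$
*If Assumption 4 also holds, the same is true with $\mathrm{MSE}_{\max}$ in place of PSE.*

The data are the same for every $m$, so this is not an information-theoretic bound. It measures what is lost by using the responses only through $\hat Q$. The next theorem shows that it is sharp.

**Theorem 2.** *Let $m\le m^*$ and use the random-step design. The estimator of Section 2.3 satisfies, uniformly over $\mathcal M_s$,*
$$\mathrm{PSE}=O_p\big(\ell_n^2\,m^{-1}n^{-s/(s+1)}\big).$$
*The same bound holds for MSE and for $\|\hat\beta-\beta^o\|^2$.*

At $m=m^*$ the rate is $\ell_n^2n^{-2s/(2s+1)}$. No estimator of any kind improves on $n^{-2s/(2s+1)}$, by Stone's lower bound [7] for the Gaussian location submodel. Hence, apart from the factor $\ell_n^2$, the optimal error with at most $m$ levels is
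$$n^{-2s/(2s+1)}+m^{-1}n^{-s/(s+1)}.$$
The single random number $\gamma$ is essential in Theorem 2.

**Theorem 3.** *Let $m\le n^{1/(2s+1)}$ and use the fixed-step design. Both conclusions of Theorem 1 hold with the larger bound $c\,(nm)^{-s/(s+1)}$.*

The numbers of levels needed for the minimax rate compare as follows, ignoring logarithms at $s=1$.

| Design | General $s$ | $s=1$ | $s=2$ |
|---|---|---|---|
| Fixed step (necessary) | $n^{1/(2s+1)}$ | $n^{1/3}$ | $n^{1/5}$ |
| Best balanced design (necessary and sufficient) | $n^{s/\{(s+1)(2s+1)\}}$ | $n^{1/6}$ | $n^{2/15}$ |

The theorems also show how to improve on the one-level design without adding loss terms. Take $s=1$. With one level for each of the $n$ subjects, every penalty has worst-case error of order at least $n^{-1/2}$. Keeping only $n^{6/7}$ subjects and giving each $n^{1/7}$ levels uses no more terms. By Theorem 2, its error is $O_p(n^{-4/7}\log^2n)$.

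### 2.3 Notched sieve estimator

Rescale the level to $u=(\tau-\tau_-)/|\Delta|\in[0,1]$. A subject's residual changes sign at most once along its levels. Under (2), its score in the direction $e^{2\pi\mathrm i\nu u}$ is therefore a centered geometric sum, which is small unless $\nu$ is close to a multiple of $\gamma$. We delete these noisy frequencies. Because $\gamma$ is random, a fixed $\beta^o$ is unlikely to have much energy in them.

Let $F_K$ be the Fourier projection on $[0,1]$ onto frequencies $|\nu|\le K$. Let $\mathcal P$ be the algebraic polynomials of degree at most $l=\lfloor s\rfloor+1$, and put $\mathcal G_K=\mathrm{range}(F_K)+\mathcal P$. The polynomials correct for non-periodicity. Set
$$\delta_n^2=\ell_n^2m^{-1}n^{-s/(s+1)},\qquad K=\lceil\delta_n^{-1/s}\rceil,\qquad K_j=\min\{2^j\lceil n^{1/(2s+2)}\rceil,K\}$$
for $j=0,\dots,J$, where $J$ is the first index with $K_J=K$.

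In the variable $t$, let $\mathcal E_0=\mathcal G_{K_0}$. For $j\ge1$, let $\mathcal E_j$ be the orthogonal complement of $\mathcal G_{K_{j-1}}$ in $\mathcal G_{K_j}$. For an integer $|\nu|\le K$, the *scale* of the pair $(j,\nu)$ is the least $j'\ge j$ with $|\nu|\le K_{j'}$. A pair of scale $j'$ is *retained* if
$$\mathrm{dist}(\nu,\gamma\mathbb Z\setminus\{0\})\ge b_{j'},\qquad\text{where }b_0=0\text{ and }b_{j'}=2^{(s+1)j'}\text{ for }j'\ge1.$$
Let $\mathcal V$ consist of the real-valued functions in
$$\bigoplus_{j=0}^J\mathcal E_j\otimes\Big[\mathrm{span}\{e^{2\pi\mathrm i\nu u}:(j,\nu)\text{ retained}\}+(I-F_{K_j})\mathcal P\Big].$$
The estimator is any minimizer of $\hat Q$ over $\mathcal V^p$. It is an ordinary linear program with at most $nm$ loss terms. Its penalty is $0$ on $\mathcal V^p$ and $\infty$ elsewhere.

## 3 Conclusion

With the best design and penalty, the error of regional quantile regression falls in inverse proportion to the number of levels per subject until it reaches the minimax rate. Equally spaced levels achieve this when their step is random, and cannot achieve it when the step is fixed.

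Some limitations remain. There is a $\log^2n$ gap at $s=1$, the estimator requires knowledge of $s$, and we have not studied its finite-sample performance. For the plain MSE under Assumption 4, the inequality $\mathrm{MSE}\ge\mathrm{MSE}_{\max}/m$ gives the lower bound $c\,m^{-2}n^{-s/(s+1)}$. This matches Theorem 2 only for bounded $m$. Finally, the lower bounds concern global minimizers with levels fixed before fitting. They do not cover algorithms that redraw the levels at every gradient step [19].

## Appendix A: Additional notations

We use Knight's identity [20] in the form
$$\rho_\tau(e-v)-\rho_\tau(e)=-v(\tau-1\{e<0\})+(v\,\mathrm{sign}(e)-|e|)_+,\qquad e\ne0.\tag{A1}$$

In the lower bounds we condition on the covariates and the design. Let $U=(U_1,\dots,U_n)$ have i.i.d. uniform coordinates on $[0,1]$. For a vector $v$ indexed by the nodes, define
$$\psi_{i\tau}=\tau-1\{U_i<\tau\},\qquad R(v)=\sum_{(i,\tau)}\big(|v_{i\tau}|-|U_i-\tau|/4\big)_+.$$

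Let $\mathcal C$ be a fixed set of at most $N$ nodes. With probability at least $1-n^{-10}$, simultaneously for all $a\ge0$,
$$\sum_{(i,\tau)\in\mathcal C}\big(a-|U_i-\tau|/4\big)_+\le C(Na^2+ma\log n).\tag{A2}$$
Indeed, we may assume $N=|\mathcal C|\le n^2$. The number of nodes in $\mathcal C$ with $|U_i-\tau|\le z$ is a sum of independent variables in $[0,m]$, with mean at most $2Nz$. Bernstein's inequality at $z=1/N,2/N,\dots,1$ and monotonicity bound it by $C(Nz+m\log n)$ for all $z$. Take $z=4a$.

## Appendix B: Technical proofs

### B.1 Lower bounds

Both lower bounds follow from one proposition. Let $\phi_1,\dots,\phi_M$ be smooth functions with values in $[0,1]$ and disjoint supports in the interior of $\mathcal R$. Put
$$N=\frac{nm}M,\qquad S_i=\sum_{j=1}^M\Big\{\sum_{\tau\in\mathcal T_i}\phi_j(t_i,\tau)\Big\}^2,\qquad S=\sum_iS_i.$$

**Proposition 1.** *Fix the covariates and the design, with $m\le n$. Suppose that, for an integer $G$,*

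1. *$n^{1/(2s+1)}\lesssim G\le M\lesssim\sqrt n$;*
2. *$\|\sum_ja_j\phi_j\|_{C^s}\lesssim\sqrt{n/M}$ whenever all $|a_j|\le1$;*
3. *each support contains at most $CN$ nodes, and $S\gtrsim mNG$.*

*There is a prior on $\mathcal M_s$, not depending on the realized covariates or design, with the following property. For every penalty, with probability at least $c$ over the prior and the responses, every point of the path has error at least $cG/n$. The error may be taken to be PSE if the pixel counts in Assumption 3 hold, and $\mathrm{MSE}_{\max}$ if Assumption 4 holds.*

**Proof of Theorems 1 and 3.** Fix a smooth $[0,1]$-valued bump, supported in $(0,1)^2$ and equal to one on $[1/4,3/4]^2$. Place a rescaled copy in each cell of the grid of order $k$. Any combination of the copies with coefficients in $[-1,1]$ has $C^s$ norm $\lesssim k^s$.

For Theorem 1, take $k=\lceil n^{1/(2s+2)}\rceil$, let the $\phi_j$ be the $M=k^2$ copies, and set $G=\lceil M/m\rceil$. Conditions 1 and 2 hold, since $M/m^*\asymp n^{1/(2s+1)}$ and $k^{s+1}\asymp\sqrt n$. Because $k=o(k_n)$, the pixel counts give at most $CN$ nodes per cell and $S\gtrsim nm\asymp mNG$. Here $G/n\asymp m^{-1}n^{-s/(s+1)}$.

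For Theorem 3, take a multiple $k$ of $m$ with $k\asymp(nm)^{1/(2s+2)}$. This is possible because $m\le n^{1/(2s+1)}$. Let each $\phi_j$ be the sum of $m$ copies that differ by shifts of $|\Delta|/m$ in $\tau$. Set
$$G=M=k^2/m\asymp n(nm)^{-s/(s+1)}.$$
Conditions 1 and 2 again hold. All $m$ nodes of a subject give the same value of $\phi_j$, and its first node is uniform over $M$ cells. By Chernoff's inequality, with probability tending to one, each support contains at most $2N$ nodes and $S\gtrsim nm^2=mNG$.

In both cases, apply Proposition 1 and average over the covariates and the design. Some model in the support of the prior then has the stated property. ∎

**Proof of Proposition 1.** We show that a penalty cannot strongly favor one typical truth over another, while the noise does favor a nearby wrong one. Lemmas 1 and 2 are proved afterwards.

*Step 1: the prior.* Let $g(x)=E\,\mathrm{sign}(\kappa x+\sqrt{1-\kappa^2}Z)$, where $Z$ is standard normal and $\kappa\le1/2$ is the constant of Lemma 1. This function is odd, bounded by one and 1-Lipschitz. We apply it to vectors coordinatewise. For $\omega\sim N(0,I_M)$ independent of $U$, set
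$$q_\omega(t,\tau)=\tau+A\sum_jg(\omega_j)\phi_j(t,\tau),\qquad A=\alpha\sqrt{M/n},\qquad y_i=q_\omega(t_i,U_i).$$
For a small constant $\alpha$, condition 2 gives $\partial_\tau q_\omega\in[1/2,3/2]$ on $[0,1]^2$. The model then lies in $\mathcal M_s$, with $\beta^o=(q_\omega,0,\dots,0)^\top$. Let $\theta(\omega)$ be the vector of values of $q_\omega$ at the nodes.

Put $T=mG$. Let $\eta\in(0,1)$ be a constant, to be chosen after $\alpha$. The constants $c,C$ below depend on neither. According to the error considered, let $B$ be
$$\Big\{v:k_n^{-2}\sum_{\text{pixels }D}\max_{D}v_{i\tau}^2\le\frac{\eta^2G}n\Big\}\quad\text{or}\quad\Big\{v:\frac1n\sum_i\max_\tau v_{i\tau}^2\le\frac{\eta^2G}n\Big\}.$$
Call $\hat\beta$ *accurate* if its fitted values $\hat\theta_{i\tau}=x_i^\top\hat\beta(t_i,\tau)$ lie in $\theta(\omega)+B$. Any fit with error at most $\eta^2G/(L^2n)$ is accurate. It suffices to show that, with probability at least $c$, no point of the path is accurate.

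*Step 2: a deterministic comparison.* Let $\Theta_r$ be the set of fitted vectors of functions with penalty at most $r$. With $B_r(\omega)=B\cap\{\Theta_r-\theta(\omega)\}$, define
$$H_r(\omega,U)=\sup_{v\in B_r(\omega)}\langle\psi,v\rangle,\qquad H_r^-(\omega,U)=\sup_{v\in B_r(\omega)}\{\langle\psi,v\rangle-R(v)\}.$$
Both are nondecreasing in $r$.

Suppose that an accurate path point has penalty $r$. Take any $\omega'$ and any $v\in B_r(\omega')$, and put $d=\theta(\omega')-\theta(\omega)$. Regard $\hat Q$ as a function of the fitted values. Since $|y_i-\theta_{i\tau}(\omega)|\ge|U_i-\tau|/2$, identity (A1) and optimality give
$$-H_r(\omega,U)\le\hat Q(\hat\theta)-\hat Q(\theta(\omega))\le\hat Q(\theta(\omega')+v)-\hat Q(\theta(\omega))\le-\langle\psi,d+v\rangle+R(d)+R(v).$$
Therefore
$$\langle\psi,d\rangle-R(d)\le H_r(\omega,U)-H_r^-(\omega',U).\tag{B1}$$

*Step 3: concentration.* We use the following consequence of Talagrand's convex distance inequality [21; 22, Chapter 4]. Let $Y=\sup_v\sum_if_{i,v}(U_i)$ be finite, and suppose that $\sum_i(\sup f_{i,v}-\inf f_{i,v})^2\le\varsigma^2$ for every $v$. Then
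$$P(|Y-\mathrm{med}\,Y|\ge x)\le4e^{-x^2/(4\varsigma^2)}.$$
For $H_r$ and $H_r^-$, the $i$th range is at most $2\sum_\tau|v_{i\tau}|$. By Lemma 2 we may take $\varsigma^2=Cm\eta^2T=C\eta^2T^2/G$.

Let $\bar H_r(\omega)=E_UH_r(\omega,U)$, which lies in $\{-\infty\}\cup[0,n^2]$. Choosing a near-maximizer in $H_r$ as a function of $\psi$ and applying Lemma 2 gives $E_UH_r^-\ge\bar H_r-C\eta T$. Hence, for fixed $r$ and $\omega$, each of the inequalities
$$H_r(\omega,U)\le\bar H_r(\omega)+C\eta T,\qquad H_r^-(\omega,U)\ge\bar H_r(\omega)-C\eta T\tag{B2}$$
fails with probability at most $4e^{-G}$.

*Step 4: uniformity along the path.* Couple $(\omega,U)$ with $\omega^\sharp$ as in Lemma 1. For an integer $h\in[0,n^2]$, let $\mathcal A_{r,h}=\{\omega:\bar H_r(\omega)\ge h\}$. Call $(r,h)$ *rare* if this set has standard Gaussian measure less than $n^{-3}$. We claim that, with probability tending to one, the following hold for all $r$ and $h$.

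- (a) If $\bar H_r(\omega)<h+1$, then $H_r(\omega,U)\le h+1+C\eta T$.
- (b) If $(r,h)$ is rare, then $\omega\notin\mathcal A_{r,h}$.
- (c) If $(r,h)$ is not rare, then $H_r^-(\omega',U)\ge h-C\eta T$ for some $\omega'$ with $|\omega'-\omega^\sharp|\le C\sqrt{\log n}$.

Fix $h$, and in (a) condition on $\omega$. In each case the events that the conclusion fails are nested in $r$. The probability of their union is therefore the supremum of their probabilities. For (a) this is at most $4e^{-G}$ by (B2), and for (b) it is at most $n^{-3}$.

For (c), Gaussian concentration shows that $\omega^\sharp$ is within $C\sqrt{\log n}$ of a point $\omega'\in\mathcal A_{r,h}$, except with probability $n^{-3}$. Condition on $\omega^\sharp$ and fix such a point. Apply (B2) to each of the $2^G$ vectors in Lemma 1(ii). The total failure probability is at most $n^{-3}+4(2/e)^G$. A union bound over $h$ proves the claim.

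If an accurate path point has penalty $r$, apply (a)–(c) with $h=\lfloor\bar H_r(\omega)\rfloor$. By (B1), some $\omega'$ with $|\omega'-\omega^\sharp|\le C\sqrt{\log n}$ satisfies
$$\langle\psi,d\rangle-R(d)\le1+C\eta T.\tag{B3}$$

*Step 5: contradiction.* Define $\xi\in\mathbb R^M$ by $\xi_j=\sum_{(i,\tau)}\psi_{i\tau}\phi_j(t_i,\tau)$. Then $\langle\psi,d\rangle=A\langle\xi,g(\omega')-g(\omega)\rangle$ and $E|\xi|^2\le S$. With probability tending to one, $|\xi|^2\le S\log n$, $|\omega^\sharp-\omega|^2\le4G$, and (A2) holds on every support.

On these events and the event of Lemma 1(iii), every $\omega'$ as above satisfies
$$\langle\psi,d\rangle\ge A\big(c\sqrt{SG}-C\sqrt S\log n\big)\ge c\alpha T,$$
by conditions 1 and 3. Put $a_j=A|g(\omega_j')-g(\omega_j)|$. Since $NA^2=\alpha^2m$ and $Mm/N=M^2/n\lesssim1$, inequality (A2) gives
$$R(d)\le CN\sum_ja_j^2+CMm^2N^{-1}\log^2n\le C\alpha^2T+Cm\log^2n.$$
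The last term is $o(T)$. Choose $\alpha$ small and then $\eta$ smaller. The last two displays contradict (B3) on an event of probability at least $c-o(1)$. ∎

The first lemma constructs a second typical truth that is close to the actual one but aligned with the noise.

**Lemma 1.** *Under conditions 1 and 3, there are a constant $\kappa\in(0,1/2]$ and a coupling of $(\omega,U)$ with $\omega^\sharp\sim N(0,I_M)$ such that*

*(i) $|\omega^\sharp-\omega|^2$ has the law of $2\chi^2_G$;*

*(ii) $U$ is one of $2^G$ random vectors, each having i.i.d. uniform coordinates and each independent of $\omega^\sharp$;*

*(iii) $\Gamma=\langle\xi,g(\omega^\sharp)-g(\omega)\rangle$ is at least $c\sqrt{SG}$ with probability at least $c$.*

*Proof.* Write $\xi=\sum_i\xi^{(i)}$ as a sum over subjects. The summands are independent and centered, and $|\xi^{(i)}|^2\le S_i\le m^2$. Let $\Sigma=\mathrm{Cov}(\xi)$. We have $\mathrm{Cov}(\psi_{i\tau},\psi_{i\tau'})\ge\tau_-(1-\tau_+)$ and $\phi_j\ge0$, so $\mathrm{tr}\,\Sigma\asymp S$. The Cauchy–Schwarz inequality within subjects and disjointness of the supports give
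$$\|\Sigma\|_{op}\lesssim mN\lesssim S/G.$$
Also $m^2\le mN$. A greedy allocation therefore splits the subjects into blocks $I_1,\dots,I_G$ with $\sum_{i\in I_k}S_i\le S/G+m^2\lesssim S/G$.

Draw independent copies $U^+,U^-$ of $U$, with corresponding summands $\xi^{(i)\pm}$. Put
$$w_k=\frac12\sum_{i\in I_k}(\xi^{(i)+}-\xi^{(i)-}),\qquad W=[w_1,\dots,w_G].$$
Let $\|W\|_{(q)}$ be the $\ell_q$ norm of the singular values of $W$. Then $E\|W\|_{(2)}^2=\mathrm{tr}\,\Sigma/2$. Expanding the fourth power gives $E|w_k|^4\le3(\sum_{i\in I_k}S_i)^2$. By independence of the blocks,
$$E\|W\|_{(4)}^4=\sum_{k,k'}E\langle w_k,w_{k'}\rangle^2\le\mathrm{tr}(\Sigma^2)+\sum_kE|w_k|^4\lesssim S^2/G.$$
Hölder's inequality yields
$$E\|W\|_{(1)}\ge\frac{(E\|W\|_{(2)}^2)^{3/2}}{(E\|W\|_{(4)}^4)^{1/2}}\gtrsim\sqrt{SG}.\tag{B4}$$

Since $G\le M$, the polar decomposition gives a matrix $O=[o_1,\dots,o_G]$ with orthonormal columns and $\sum_k\langle o_k,w_k\rangle=\|W\|_{(1)}$. Independently of $U^\pm$, draw independent vectors $\omega^\sharp\sim N(0,I_M)$ and $z'\sim N(0,I_G)$. Define
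$$z=O^\top\omega^\sharp,\qquad\sigma_k=\mathrm{sign}(z_k),\qquad\omega=\omega^\sharp+O(z'-z),\qquad U_i=U_i^{\sigma_k}\quad(i\in I_k).$$
Given $U^\pm$, the vectors $\omega$ and $z$ are independent and standard normal. Thus $\omega$, $\sigma$ and $(U^+,U^-)$ are mutually independent, and $(\omega,U)$ has the required law. Statements (i) and (ii) follow from the construction.

For (iii), write $\xi=\bar\xi+\sum_k\sigma_kw_k$, where $\bar\xi$ is a function of $U^\pm$. By independence, $E\langle\xi,g(\omega)\rangle=E\langle\bar\xi,g(\omega^\sharp)\rangle=0$. The signs of two jointly normal standard variables with correlation $\varrho$ have covariance $(2/\pi)\arcsin\varrho$. Using $|\arcsin x-x|\le|x|^3$ on $[-1,1]$, we obtain
$$E\Gamma=\frac2\pi E\sum_{k,j}w_{kj}\arcsin(\kappa o_{kj})\ge\frac2\pi\Big(\kappa E\|W\|_{(1)}-\kappa^3E\sum_k|w_k|\Big).$$
Since $E\sum_k|w_k|\le\sqrt{SG}$, inequality (B4) gives $E\Gamma\gtrsim\sqrt{SG}$ for a small constant $\kappa$. Finally,
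$$E\Gamma^2\le(E|\xi|^4\,E|\omega^\sharp-\omega|^4)^{1/2}\lesssim SG.$$
The inequality $P(\Gamma\ge E\Gamma/2)\ge(E\Gamma)^2/(4E\Gamma^2)$ proves (iii). ∎

The second lemma controls the nonlinear part of the loss for competitors that depend only on the signs $\psi$.

**Lemma 2.** *For either choice of $B$, under the corresponding condition on the design,*
$$\sup_{v\in B}|v|^2\le C\eta^2T,\qquad E\sup_{v\in B}E\{R(v)\mid\psi\}\le C\eta T.$$

*Proof.* The first bound holds because a pixel has at most $Lnm/k_n^2$ nodes and a subject has at most $m$.

For the first choice of $B$, apply (A2) in each pixel, with $a$ equal to the largest $|v_{i\tau}|$ there. Summing over pixels gives
$$\sup_BR(v)\le C\eta^2T+C\eta mk_n^2\sqrt{G/n}\,\log n\le C\eta T,$$
because $k_n^2\log n\lesssim n^{(s+1)/(2s+1)}\lesssim\sqrt{nG}$. The exceptional event contributes negligibly, since $R(v)\le\sqrt{nm}\,|v|$.

For the second choice, put $a_i=\max_\tau|v_{i\tau}|$. Given $\psi$, the variable $U_i$ is uniform on one of the intervals into which $\mathcal T_i$ cuts $[0,1]$. That interval has length at least $1/(Lm)$. The levels at its endpoints therefore contribute at most $Cma_i^2$ to $E\{R(v)\mid\psi\}$. The other levels contribute at most
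$$2\sum_{j\ge1}\{a_i-j/(4Lm)\}_+\le Cma_i^2.$$
Summing over $i$ gives the bound $C\eta^2T$. ∎

### B.2 Upper bound

**Proof of Theorem 2.** We work in the coordinates $(t,u)\in[0,1]^2$. Note that
$$\mathcal V\subset\mathcal G_K\otimes\mathcal G_K,\qquad K\delta_n\le2,\qquad K\lesssim k_n,\qquad\sum_{j\le J}2^{(1-s)j}\lesssim\ell_n.$$
With $\psi_{i\tau}=\tau-1\{\epsilon_i(\tau)<0\}$, identity (A1) gives
$$(n\gamma)^{-1}\{\hat Q(\beta^o+e)-\hat Q(\beta^o)\}=-Z(e)+\mathrm{Rem}(e),$$
where, evaluating $e$ at the nodes,
$$Z(e)=\frac1{n\gamma}\sum_{(i,\tau)}\psi_{i\tau}x_i^\top e,\qquad\mathrm{Rem}(e)=\frac1{n\gamma}\sum_{(i,\tau)}\big(x_i^\top e\;\mathrm{sign}\,\epsilon_i(\tau)-|\epsilon_i(\tau)|\big)_+.$$

*Step 1: the score.* Let $\zeta=\sup\{Z(v):v\in\mathcal V^p,\|v\|=1\}$. Then $\zeta^2$ is the sum of $|Z(v)|^2$ over any orthonormal basis of the complexification of $\mathcal V^p$.

Condition on $\gamma$. The nodes of one subject have constant intensity $\gamma$ on $[0,1]^2$, and there are at most $m\le2\gamma$ of them. The Cauchy–Schwarz inequality gives $E|Z(v)|^2\le C/n$ for every unit $v$.

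Now suppose that $v$ has the single nonzero coordinate $f(t)e^{2\pi\mathrm i\nu u}$, with $\|f\|=1$. The indicator $1\{\epsilon_i(\tau)<0\}$ is monotone in $\tau$. Hence $\sum_{\tau\in\mathcal T_i}1\{\epsilon_i(\tau)<0\}e^{2\pi\mathrm i\nu u}$ is a geometric sum with ratio $e^{2\pi\mathrm i\nu/\gamma}$. Its modulus is at most $\min[m,\gamma/\{2\,\mathrm{dist}(\nu,\gamma\mathbb Z)\}]$. Therefore
$$E|Z(v)|^2\le\frac Cn\{1+\mathrm{dist}(\nu,\gamma\mathbb Z)\}^{-2}.$$

The retained pairs of scale $j$ involve $O(K_j)$ basis functions in $t$ and frequencies $|\nu|\le K_j$. Group these frequencies by the nearest multiple of $\gamma$. The zero multiple contributes $O(1)$ to the sum of $\{1+\mathrm{dist}(\nu,\gamma\mathbb Z)\}^{-2}$. Each of the $O(K_j/m)$ other multiples contributes $O\{1/(1+b_j)\}$. At most $CK$ further functions complete the orthonormal basis. Thus
$$E\zeta^2\lesssim\frac Kn+\sum_{j=0}^J\frac{K_j^2}{nm(1+b_j)}\lesssim\frac Kn+\frac{n^{-s/(s+1)}}m\sum_{j=0}^J2^{(1-s)j}\lesssim\frac{\delta_n^2}{\ell_n}.$$
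Since $K\delta_n\to0$ when $s>1$, and $\ell_n\to\infty$ when $s=1$, we conclude that
$$\zeta=O_p(\delta_n),\qquad K\zeta=o_p(1).\tag{B5}$$

*Step 2: the bias.* For every $\nu$ and $b\ge1$,
$$P\{\mathrm{dist}(\nu,\gamma\mathbb Z\setminus\{0\})<b\}\le Cb/m.\tag{B6}$$
To see this, assume $b\le m/4$ and $\nu\ge0$. The event $|\nu-k\gamma|<b$, with $k\ge1$, has probability at most $4b/(km)$. It is possible only if $\nu/(2m)<k<4\nu/m$, and the sum of $1/k$ over this range is bounded.

For a function $f$ on $[0,1]$, let $\pi_jf$ be the polynomial of degree at most $j$, without constant term, such that $f-\pi_jf$ and its first $j-1$ derivatives agree at $0$ and $1$. If $f\in C^s$, then $f-\pi_{\lceil s\rceil}f$ extends to a periodic function with $C^s$ norm $\lesssim\|f\|_{C^s}$. By Jackson's theorem [23], it is within $CK'^{-s}\|f\|_{C^s}$, uniformly, of a trigonometric polynomial of degree $K'$.

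Let $q$ be a coordinate of $\beta^o$, and put $\tilde q=q-\pi_{\lceil s\rceil}q$. Here $\pi_{\lceil s\rceil}$ and the Fourier projections act on $u$. Let $q_j$ and $\tilde q_j$ be the projections of $q$ and $\tilde q$ onto $\mathcal E_j$ in the variable $t$. Applying Jackson's theorem in each variable gives
$$\|q_j\|\lesssim K_j^{-s}\ \ (j\ge1),\qquad\Big\|q-\sum_jq_j\Big\|\lesssim K^{-s},\qquad\|(I-F_{K'})\tilde q\|\lesssim K'^{-s}.$$

Set $f_j=F_{K_j}q_j+(I-F_{K_j})\tilde q_j$. Then $q_j-f_j\in\mathcal E_j\otimes(I-F_{K_j})\mathcal P\subset\mathcal V$, and $f_j$ does not depend on $\gamma$. Decompose the $f_j$ into their orthogonal components $(j,\nu)$. Those with $|\nu|>K$ have total squared norm $\lesssim K^{-2s}$. Those of scale $j'\ge1$ have total squared norm at most
$$\|q_{j'}\|^2+\|(I-F_{K_{j'-1}})\tilde q\|^2\lesssim K_{j'}^{-2s}.$$
All pairs of scale zero are retained. By (B6),
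$$E\,\mathrm{dist}^2(q,\mathcal V)\lesssim K^{-2s}+\sum_{j=1}^J\frac{b_j}mK_j^{-2s}\lesssim\delta_n^2+\frac{n^{-s/(s+1)}}m\sum_{j=1}^J2^{(1-s)j}\lesssim\delta_n^2.$$

Let $\beta_{\mathcal V}$ be the $L^2$ projection of $\beta^o$ onto $\mathcal V^p$, and put $e=\beta_{\mathcal V}-\beta^o$. By Lemma 3(iii) below,
$$\|e\|_{[k]}=O_p(\delta_n)\quad\text{whenever }k\gtrsim K.\tag{B7}$$

*Step 3: curvature.* Use the grid of order $k=\lceil K\log n\rceil$. Since $k>m$, a subject has at most one node in any cell. Given $\gamma$, the expected number of nodes in a cell is $N'=n\gamma/k^2$. Moreover,
$$N'\delta_n\gtrsim\frac{nm\delta_n^2}{K\log^2n}\gtrsim\frac{n^{1/(s+1)-1/(2s+1)}}{\log^2n}\gg\log n.$$

By Assumption 1, there is $c_0>0$ with $P(|x_i^\top a|\ge2c_0\mid t_i)\ge c_0$ for all unit vectors $a$. Fix a finite $(c_0/L)$-net of the unit sphere. Apply Assumption 2 and Chernoff's inequality at dyadic values of $z$. With probability tending to one, for every cell $D$ and every $a$ in the net,
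$$\#\{(i,\tau)\in D:|\epsilon_i(\tau)|\le z\}\le CN'z\qquad(z\ge\delta_n),$$
$$\#\{(i,\tau)\in D:|x_i^\top a|\ge2c_0,\ 0<\epsilon_i(\tau)\,\mathrm{sign}(x_i^\top a)\le z\}\ge cN'z\qquad(\delta_n\le z\le1/L).$$
The first bound and (B7) give
$$\mathrm{Rem}(e)\lesssim\|e\|_{[k]}^2+\delta_n^2=O_p(\delta_n^2).\tag{B8}$$

For $v\in\mathcal V^p$, let $v_D$ be its mean on $D$, and put $r_D=\sup_D|v-v_D|+\sup_D|e|+\delta_n$. Suppose that $|v_D|\ge C_1r_D$, with $C_1$ a large constant. Take the net point $a$ closest to $v_D/|v_D|$, and let $z=\min(c_0|v_D|/4,1/L)\ge\delta_n$. Each node counted in the second bound satisfies
$$x_i^\top(e+v)\,\mathrm{sign}\,\epsilon_i(\tau)-|\epsilon_i(\tau)|\ge c_0|v_D|-Lr_D-z\ge c_0|v_D|/4.$$
So $D$ contributes at least $ck^{-2}|v_D|^2/(1+\|v\|_\infty)$ to $\mathrm{Rem}(e+v)$. The other cells contribute nonnegative amounts. Since $K/k\to0$, Lemma 3(i) gives, simultaneously for all $v\in\mathcal V^p$,
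$$\mathrm{Rem}(e+v)\ge\frac{c\,k^{-2}\sum_D(|v_D|^2-C_1^2r_D^2)_+}{1+K\|v\|}\ge\frac{c\|v\|^2-C\|e\|_{[k]}^2-C\delta_n^2}{1+K\|v\|}.\tag{B9}$$

*Step 4: conclusion.* For $v\in\mathcal V^p$ with $\|v\|=\Lambda\delta_n$,
$$(n\gamma)^{-1}\{\hat Q(\beta_{\mathcal V}+v)-\hat Q(\beta_{\mathcal V})\}\ge\mathrm{Rem}(e+v)-\mathrm{Rem}(e)-\zeta\Lambda\delta_n.$$
Fix a probability less than one, and take the constant $\Lambda$ large. By (B7) and (B9), the first term on the right is at least $c\Lambda\delta_n\min(\Lambda\delta_n,1/K)$. By (B5), (B8) and $K\delta_n\le2$, this exceeds the other two terms on the whole sphere, with the prescribed probability.

By convexity, every minimizer then satisfies $\|\hat\beta-\beta_{\mathcal V}\|\le\Lambda\delta_n$. Hence $\|\hat\beta-\beta^o\|=O_p(\delta_n)$. Lemma 3(iii) with $k=k_n$ gives the bound for PSE. The pixel counts hold with probability tending to one, and they imply $\mathrm{MSE}\lesssim\mathrm{PSE}$. ∎

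The last lemma collects the properties of $\mathcal G_K$ used above.

**Lemma 3.** *Let $K$ be large, $k\gtrsim K$, $v\in\mathcal G_K\otimes\mathcal G_K$ and $\|q\|_{C^s}\le L$. Then*

*(i) on the grid of order $k$, $k^{-2}\sum_D\sup_D|v-v_D|^2\lesssim(K/k)^2\|v\|^2$; also $\|v\|_{[k]}\lesssim\|v\|$ and $\|v\|_\infty\lesssim K\|v\|$;*

*(ii) some $q^*\in\mathcal G_K\otimes\mathcal G_K$ satisfies $\|q-q^*\|_\infty\lesssim K^{-s}$;*

*(iii) $\|v-q\|_{[k]}\lesssim\|v-q\|+K^{-s}$.*

*Proof.* (i) We first show that $\|f'\|\lesssim K\|f\|$ on $\mathcal G_K$. This space is the orthogonal sum of $\mathrm{range}(F_K)$, where the bound is clear, and $(I-F_K)\mathcal P$.

Let $f=(I-F_K)P$ with $P\in\mathcal P$, and put $d_j=P^{(j-1)}(1)-P^{(j-1)}(0)$. Integration by parts gives
$$\hat f(\nu)=-\sum_{j=1}^ld_j(2\pi\mathrm i\nu)^{-j}\quad(|\nu|>K),\qquad\widehat{f'}(\nu)=2\pi\mathrm i\nu\hat f(\nu)+d_1\quad(\nu\in\mathbb Z).$$
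Hence $\|f'\|^2\lesssim\sum_jd_j^2K^{3-2j}$. The functions $x^{-1},\dots,x^{-l}$ are linearly independent on $[1,2]$. A Riemann sum over $K<\nu\le2K$ therefore gives $\|f\|^2\gtrsim\sum_jd_j^2K^{1-2j}$. This proves the derivative bound.

On a cell of side $1/k$, the one-dimensional Sobolev inequality in each variable and the Poincaré inequality give
$$\sup_D|v-v_D|^2\lesssim\int_D\big(|\partial_tv|^2+|\partial_uv|^2+k^{-2}|\partial_t\partial_uv|^2\big).$$
Summing over cells and using the derivative bound proves the first assertion, and the second follows. The third follows from $\|v\|_\infty\le K\|v\|_{[K]}$.

(ii) Extend $q$ to the plane with comparable $C^s$ norm. Convolve it at scale $1/K$ with a smooth compactly supported kernel of order $l$. The result $\bar q$ satisfies $\|q-\bar q\|_\infty\lesssim K^{-s}$, and its derivatives of total order $j>s$ are $O(K^{j-s})$.

Let $\Pi f$ be $\pi_lf$ plus the de la Vallée Poussin mean of $f-\pi_lf$ of degree at most $K$. This is a linear map into $\mathcal G_K$. Since $\|(f-\pi_lf)^{(l)}\|_\infty\le2\|f^{(l)}\|_\infty$, Jackson's theorem gives $\|f-\Pi f\|_\infty\lesssim K^{-l}\|f^{(l)}\|_\infty$. Now
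$$I-\Pi\otimes\Pi=(I-\Pi)\otimes I+I\otimes(I-\Pi)-(I-\Pi)\otimes(I-\Pi),$$
and each term applied to $\bar q$ is uniformly $O(K^{-s})$. Take $q^*=(\Pi\otimes\Pi)\bar q$.

(iii) Apply (i) to $v-q^*$ and use (ii). ∎
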